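# Prescribing the Dynamics of Local Elasticity in Wide Two-Layer ReLU Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local elasticity, $S_{\rm rel}$, measures how strongly an update computed at one input moves the prediction at another. Dan, Mukherjee, Das and Gampa observed that in neural regression it rises while the risk falls and then stays large, and they proved parts of this picture in solvable models. We show how far such results can extend to networks. We consider wide bias-free two-layer ReLU nets with Gaussian inputs and balanced Gaussian initialization, trained by gradient flow on the population risk, and we take $S_{\rm rel}$ in the limit of a small update.

For two unit inputs at an angle $\vartheta\in(0,\pi/2]$, the architecture confines $S_{\rm rel}$ to $[0,\cos\vartheta+\sin\vartheta/\sqrt8]$. We prove that every continuous curve in this interval with the correct initial value is approximately traced, over a finite time window, for some realizable labels. In dimension $n\ge2$ this can be done before the risk falls, with labels $\|Ax\|_1$ that the net then learns to any preassigned accuracy. In dimension $n\ge7$ it can be done after the risk has fallen, in a window of length at most $T$ on which the risk stays below $T^{-1+4/n}$. Both statements come from prescribing the whole distribution of the neurons, subject to symmetry conditions. For that task the exponent cannot be lowered below $-1$.

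## 1 Introduction

Since the training of a neural net can rarely be solved, it is often studied through simple statistics measured along the way. A pattern seen in such a statistic may be a property of gradient training, or it may be a property of the particular task. Deciding which is the case tells us what theorems to look for. We take up this question for the following statistic of He and Su [HS20].

**Definition 1 ($S_{\rm rel}$).** Let $f_t$ be the predictor at time $t$, and let $f_t^+$ result from one gradient step of length $\eta$ on the loss at the input $x$. Then
$$S_{\rm rel}(t,x',x):=\lim_{\eta\to0}\frac{|f_t^+(x')-f_t(x')|}{|f_t^+(x)-f_t(x)|}.$$

Dan, Mukherjee, Das and Gampa [DMDG21] studied how this ratio depends on $t$. For Gaussian inputs and labels $\|x\|_1$ they found two phases: $S_{\rm rel}$ grows while the risk drops, and it remains large after some time $t_*$. They stated this as their Hypothesis 1.2. They proved late time lower bounds for one ReLU gate with realizable labels (their Theorem 4.3) and for a model with two quadratic features (their Theorem 5.3). They closed by asking which regression processes make $S_{\rm rel}$ non-decreasing at late times.

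One might hope that Gaussian inputs, realizable labels, random initialization, large width and a small risk would together force some such behaviour. We show that over finite time windows they force essentially none.

### 1.1 An Overview

- In Sections 1.2 and 1.3 we describe the setup and state the results.
- In Section 2 we reduce them to statements about an infinitely wide net.
- In Section 3 we construct a fixed label function under which each gate keeps time and grows according to a prescribed schedule.
- In Section 4 we use it to steer $S_{\rm rel}$ before the risk falls.
- In Section 5 we use it to steer $S_{\rm rel}$ after the risk has fallen. Here the weights are of order one, and the main work is to control the interaction between gates.

The remaining proofs are in Appendices A to D.

### 1.2 The Setup and a Definition of Admissible Paths

Let $x\sim\mathcal N(0,I_n)$, let $\|\cdot\|$ be the corresponding $L^2$ norm, and let $\sigma(t)=\max\{t,0\}$. Let $\mathbb S$ be the unit sphere, $\lambda$ its uniform probability measure, and $W$ the 1-Wasserstein distance on it. The net and its risk are
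$$f(x)=\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle),\qquad R=\tfrac12\|y-f\|^2 .$$
Both layers follow the gradient flow of $R$. Initially $w_j\sim\mathcal N(0,I_n/(mn))$ and $a_j=s_j|w_j|$, with uniform signs $s_j$, all independent. The flow preserves the relation $a_j=s_j|w_j|$.

A *teacher* is a label function $y$ of the same form as $f$, with finitely many gates. An example is $\|Ax\|_1$. Our teachers depend neither on $m$ nor on the initialization, so they are realizable for all large $m$.

By homogeneity it suffices to study $S_{\rm rel}$ at unit inputs. For a probability measure $\mu$ on $\mathbb S$ put
$$K_\mu(x',x)=\int \mathbf 1_{\{\langle u,x\rangle>0,\ \langle u,x'\rangle>0\}}\big(\langle x,x'\rangle+\langle u,x\rangle\langle u,x'\rangle\big)\,d\mu(u),\qquad S_\mu(x',x)=\frac{|K_\mu(x',x)|}{K_\mu(x,x)} .$$
The chain rule gives
$$S_{\rm rel}(t,x',x)=S_{\nu_t}(x',x),\qquad \nu_t:=\frac{\sum_j|w_j|^2\,\delta_{w_j/|w_j|}}{\sum_j|w_j|^2},\tag{1}$$
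whenever the update is nonzero and no gate has its kink at $x$ or $x'$. We take (1) as the definition whenever $K_{\nu_t}(x,x)>0$.

**Definition 2 (Admissible paths).** A weakly continuous path $(\mu_\tau)_{\tau\in[0,1]}$ of probability measures on $\mathbb S$ is *admissible* if $\mu_0=\lambda$ and every $\mu_\tau$ is even and gives no mass to any hyperplane through the origin. It is *axial* if every $\mu_\tau$ is also invariant under rotations of the last two coordinates.

The net *$\varepsilon$-follows* the path on $[0,T]$ if, for all $\tau\in[0,1]$ and $x,x'\in\mathbb S$,
$$W(\nu_{\tau T},\mu_\tau)\le\varepsilon\qquad\text{and}\qquad|S_{\rm rel}(\tau T,x',x)-S_{\mu_\tau}(x',x)|\le\varepsilon .$$

*Remark.* Averaging $\mu$ over these rotations does not change $S_\mu$ on the span of the first $n-2$ coordinates. So axiality is no restriction for test inputs in a subspace of codimension two.

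### 1.3 A Summary of Our Results About $S_{\rm rel}$

Throughout, $\varepsilon\in(0,1)$.

**Theorem 1.1 (Any Path, Before the Risk Falls).** *Let $n\ge2$ and let $(\mu_\tau)$ be admissible. There are a matrix $A$ and a time $T>0$ such that, for the labels $y=\|Ax\|_1$, the following holds with probability tending to $1$ as $m\to\infty$. The net $\varepsilon$-follows the path on $[0,T]$, and*
$$R((1+\varepsilon)T)\le\varepsilon R(0).$$

For even labels, the wide limit of $\nu_t$ is always an admissible path (see Section 2). So Theorem 1.1 determines all the dynamics that labels $\|Ax\|_1$ can produce in that limit, up to uniform approximation.

**Theorem 1.2 (Any Axial Path, After the Risk Has Fallen).** *Let $n\ge7$ and let $(\mu_\tau)$ be admissible and axial. There are a teacher and a time $T\ge1/\varepsilon$ such that the following holds with probability tending to $1$ as $m\to\infty$. The net $\varepsilon$-follows the path on $[0,T]$, and*
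$$R(\varepsilon T)\le\min\{\varepsilon R(0),\ T^{-1+4/n}\}.$$
*Moreover, on $[0,T]$ every direction $w_j/|w_j|$ stays within $\varepsilon$ of its initial value, and $\sum_j|w_j|^2\ge1/2$.*

An elementary energy estimate shows that this relation between risk and time is nearly optimal.

**Proposition 1.3.** *There is an absolute constant $C$ such that, for every teacher, every width and all $t\ge t_0$,*
$$W(\nu_t,\nu_{t_0})^2\le \frac{C\,(t-t_0)\,R(t_0)}{\sum_j|w_j(t_0)|^2}.$$
*Hence, for every non-constant path and all small $\varepsilon$, Theorem 1.2 fails if $-1+4/n$ is replaced by a fixed number below $-1$.*

At a single pair of inputs the answer is explicit.

**Corollary 1.4 (The Possible Curves at One Pair).** *Let $x,x'\in\mathbb S$ make an angle $\vartheta\in(0,\pi/2]$. Put $S_0=S_\lambda(x',x)$ and $S^*=\cos\vartheta+\sin\vartheta/\sqrt8$.*

*(a) For all labels, widths and times, $S_{\rm rel}(t,x',x)\le S^*$ whenever it is defined.*

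*(b) Let $\Sigma:[0,1]\to[0,S^*]$ be continuous with $\Sigma(0)=S_0$. There are a teacher and a time $T$ such that, with probability tending to $1$ as $m\to\infty$,*
$$\sup_{\tau\in[0,1]}|S_{\rm rel}(\tau T,x',x)-\Sigma(\tau)|\le\varepsilon .$$
*One may also require either the form of the labels and the risk bound of Theorem 1.1 or, if $n\ge7$, the risk bound of Theorem 1.2.*

The table compares these results with those of [DMDG21].

| Behaviour in [DMDG21] | What a wide two-layer net can do on a finite window |
|---|---|
| Two phases for the labels $\lVert x\rVert_1$ | Any number of rises and falls for labels $\lVert Ax\rVert_1$ |
| $S_{\rm rel}$ settles once the risk is small | Trace any curve in $[0,S^*]$ after $R\le\varepsilon R(0)$, if $n\ge7$ |
| $S_{\rm rel}\ge\cos\vartheta$ at late times, for one gate whose teacher is active at both inputs | Alternate between $\varepsilon$ and $S^*-\varepsilon$ any number of times after $R\le\varepsilon R(0)$, if $n\ge7$ |

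*Remark (Scope).* Our teachers are specially designed, and we do not estimate their size or the width required. The labels are large relative to the initialization in Theorem 1.1 and small in Theorem 1.2. We prove nothing about $t\to\infty$.

Hypothesis 1.2 of [DMDG21] asserts only that some learning problems have two phases, and we do not contradict that. We do exclude any general bound on $t_*$ by a multiple of the time needed to fit the labels. To see this, let $n\ge7$ and let $\Sigma$ equal $S_0$ on $[0,1/2]$ and then descend to $0$. For small $\varepsilon$, no $t_*\le T/2$ satisfies the hypothesis, although the relative risk is at most $\varepsilon$ from time $\varepsilon T$ on.

### 1.4 A Review of Related Literature

Chen, He and Su [CHS20] related local elasticity to the tangent kernel and stressed the role of the labels. Zhang, Wang and Su [ZWS21] took an elasticity profile as the input to a stochastic model of training. The closest work to ours is [DMDG21], which computes the profile in particular models. We are not aware of an earlier determination of the set of attainable profiles, or of attainable paths of the normalized tangent kernel.

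Our infinite width limit is the usual mean-field limit [CB18, MMN18]. Maennel, Bousquet and Gelly [MBG18] observed that small ReLU gates move independently in a potential determined by the labels. Atanasov, Bordelon and Pehlevan [ABP22] showed that the kernel can change shape before the loss falls. Theorem 1.1 starts from these ideas and identifies everything that the change can be for labels $\|Ax\|_1$.

Theorem 1.2 concerns labels that are small relative to the initialization, for which training is initially lazy [COB19]. A late departure from the kernel regime was proved in [Lyu+24], where weight decay drives it. There is no weight decay here. Chizat, Colombo, Colombo and Fernández-Real [CCCF26] proved local convergence for Sobolev regular targets when all output weights are nonnegative. Their Remark 1.8 notes that, with both signs present, the predictor does not determine the two populations of gates. Theorem 1.2 makes use of this freedom.

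Other objects in learning are known to admit arbitrary prescribed shapes, including slices of loss surfaces [COPJ19] and generalization curves [CMBK21]. Paths of measures can be followed using time-dependent controls [EGBO22]. Our only control is one time-independent label function, and the particles interact. That fine oscillations of an energy can alter its coarse gradient dynamics is familiar from the theory of wiggly energies [Men02].

## 2 Reduction to the Gradient Flow of an Infinitely Wide Net

"Homogeneous" will mean continuous and positively homogeneous of degree one. For homogeneous $r$ put
$$\mathcal Tr(u)=\mathbb E[r(x)\sigma(\langle u,x\rangle)]\quad(u\in\mathbb S),\qquad F_r(w)=|w|\,\mathbb E[r(x)\,x\,\mathbf 1_{\{\langle w,x\rangle>0\}}].$$
We write $\nabla$ for the gradient on $\mathbb S$. By Cauchy–Schwarz, $\|\mathcal Tr\|_{C^1}\le2\|r\|$.

Index gates by their sign and initial direction, $\xi=(s,v)\in\Xi:=\{\pm1\}\times\mathbb S$. For a nonzero finite measure $\omega$ on $\Xi$, consider
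$$\dot w_\xi=sF_{y-f_t}(w_\xi),\qquad w_\xi(0)=v,\qquad f_t(x)=\int s|w_\xi|\,\sigma(\langle w_\xi,x\rangle)\,d\omega(\xi).\tag{2}$$
With $u=w/|w|$ and $\Phi_t=\mathcal T(y-f_t)$, this reads
$$\tfrac{d}{dt}|w|^2=2s|w|^2\Phi_t(u),\qquad \dot u=s\nabla\Phi_t(u).\tag{3}$$
Let $\nu_t$ be the normalization of $\int|w_\xi|^2\delta_{u_\xi}\,d\omega$.

The finite net is the case $\omega=\sum_j|w_j(0)|^2\delta_{\xi_j}$, where $\xi_j=(s_j,w_j(0)/|w_j(0)|)$ and $w_j(t)=|w_j(0)|\,w_{\xi_j}(t)$. As $m\to\infty$, this measure converges weakly, in probability, to the uniform probability measure $\omega_0$ on $\Xi$.

**Lemma 2.1.** *For homogeneous $y$, equation (2) has a unique global solution in $C(\Xi;\mathbb R^n)$. No $w_\xi$ ever vanishes, and $R$ is non-increasing. If $\omega_k\to\omega$ weakly and $y_k\to y$ uniformly on $\mathbb S$, the solutions converge uniformly on $[0,T]\times\Xi$ for every $T$. The risks and the measures $\nu_t$ then converge uniformly on $[0,T]$.*

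**Lemma 2.2.** *For an admissible path and $\varepsilon>0$ there is $\delta>0$ such that, for every $\tau$ and every probability measure $\nu$, the bound $W(\nu,\mu_\tau)\le3\delta$ implies $\sup_{x,x'}|S_\nu-S_{\mu_\tau}|\le\varepsilon$.*

Both are proved in Appendix B. They reduce Theorems 1.1 and 1.2 to the case $\omega=\omega_0$, with labels that are uniform limits on $\mathbb S$ of teachers of the required kind. In that case we must show $W(\nu_{\tau T},\mu_\tau)\le2\delta$ for an arbitrarily small given $\delta$, and prove the other inequalities strictly. We can then fix a sufficiently close teacher and let $m\to\infty$.

*Remark.* If $y$ is even and $\omega=\omega_0$, uniqueness gives $w_{(s,-v)}=-w_{(s,v)}$. For each sign, the map $v\mapsto u$ is the flow of a Lipschitz vector field. Hence $\nu_t$ is even and absolutely continuous, which gives the converse stated after Theorem 1.1.

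We shall use one classical fact ([Gro96, Section 3.4], [Bac17, Appendix D]). The cosine transform $\chi\mapsto\int|\langle v,\cdot\rangle|\chi(v)\,d\lambda(v)$ multiplies spherical harmonics of even degree $k$ by a nonzero number whose absolute value is of order $(1+k)^{-(n+2)/2}$.

On even homogeneous functions, $\mathcal T$ is $n/2$ times this transform. So for every smooth even $h$ on $\mathbb S$ there are an even homogeneous $y_h$ and a smooth $\chi_h$ with
$$\mathcal Ty_h=h,\qquad \|y_h\|\le C_n\|h\|_{H^{(n+2)/2}},\qquad y_h(x)=\int|\langle v,x\rangle|\chi_h(v)\,d\lambda(v).\tag{4}$$

## 3 Analytic Tracking of One Gate in a Potential That Keeps Time

We want the growth rate of each gate to follow a schedule, although the labels do not depend on time. The gate will record the time in a very small rotation. It drifts along a gentle slope and occasionally meets a steep step, which raises its growth rate. Growth rates can only increase in this way. That is enough, since adding a common function of time to all of them leaves $\nu_t$ unchanged.

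Use spherical angles $\theta_1,\dots,\theta_{n-2}\in[0,\pi]$ and $\varphi\in\mathbb R/2\pi\mathbb Z$. These coordinates are orthogonal. The last two entries of $u$ are $\varrho(\cos\varphi,\sin\varphi)$, where $\varrho=\prod_i\sin\theta_i$. Let $\Pi$ be the projection onto the first $n-2$ coordinates of $\mathbb R^n$.

Cutting all angles at the multiples of $\pi/L$ divides $\mathbb S$ into *boxes*. A box is *inner* if none of its $\theta_i$-intervals touches $0$ or $\pi$.

A *staircase* is a smooth, odd, non-decreasing function on $\mathbb R$ that is constant on $[1,\infty)$. We assign a staircase $g_B$ to each box, with $g_{-B}=g_B$, and with $g_B=0$ if $B$ is not inner.

Let $\gamma>0$ and let $N$ be a large multiple of $2L$. For an inner box $B$, let $\zeta_B$ be the product of the indicators of its angle intervals, each convolved with the same even mollifier rescaled to $[-1/N,1/N]$.

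**Definition 3 (The potential).**
$$z:=\gamma\operatorname{artanh}(\sin N\varphi)\in[-\infty,\infty],\qquad h:=\sum_{B\text{ inner}}\zeta_B\cdot\Big(g_B(z)+\frac{\varrho^2\sin N\varphi}{\gamma N^2}\Big).$$

From now on the constants $C,c>0$ may depend on $n,L,\gamma$ and the staircases, but not on $N$. The function $h$ is smooth and even, and $\|h\|_{C^k}\le C_kN^k$. By (4) and interpolation,
$$\|y_h\|\le CN^{(n+2)/2}.\tag{5}$$

We compare each gate with an ideal one. Put $q_B(z)=\gamma^2\cosh^2(z/\gamma)\,g_B'(z)$, which is even and nonnegative. For $\xi=(s,v)$ with $v\in B$, define
$$\frac{dZ^\circ}{d\tau}=1+\frac{N^2q_B(Z^\circ)}{\varrho(v)^2},\quad Z^\circ(0)=sz(v),\qquad G^\circ=g_B(Z^\circ),\qquad p^\circ(\tau)=\exp\Big(2\int_0^\tau G^\circ\Big).\tag{6}$$
If $z(v)$ is infinite, $Z^\circ$ stays infinite. On boxes that are not inner, $G^\circ=0$ and $p^\circ=1$. Both $G^\circ$ and $p^\circ$ are unchanged when $v$ is replaced by $-v$.

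**Lemma 3.1 (Choice of the Staircases).** *For an admissible path and $\delta>0$, one can choose $L$, $\gamma$ and $(g_B)$ so that the following holds for all $N$, both signs $s$ and all $\tau\in[0,1]$. The measure $p^\circ_{(s,v)}(\tau)\,d\lambda(v)$ has mass at least $3/4$, and its normalization is within $\delta$ of $\mu_\tau$. If the path is axial, $g_B$ can be taken independent of the $\varphi$-interval of $B$.*

Fix such a choice. Let $\tau_1\le1$, and let $\Psi_\tau\in C^1(\mathbb S)$ depend continuously on $\tau\in[0,\tau_1]$. Consider the perturbed gate
$$\frac{dp}{d\tau}=2sp\,(h+\Psi_\tau)(u),\qquad \frac{du}{d\tau}=s\nabla(h+\Psi_\tau)(u),\qquad (p,u)(0)=(1,v).\tag{7}$$
Put $D(\tau)=N^{-1}+\int_0^\tau\|\Psi\|_{C^1}$.

**Lemma 3.2 (Robustness).** *Suppose that $|\partial_\varphi\Psi_\tau|\le N^{-2}$, that $D(\tau_1)\le N^{-1/2}$, and that $N$ is large. Then for $\tau\le\tau_1$:*

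*(a) Every gate satisfies $c\le p(\tau)\le C$ and $|u(\tau)-v|\le CD(\tau)$.*

*(b) There are increasing sets $U_\tau=-U_\tau\subset\mathbb S$ with $\lambda(U_\tau)\le CD(\tau)$ such that, for $v\notin U_\tau$,*
$$|\Pi\nabla h(u(\tau))|\le CN^{-2},\qquad\int_0^\tau|sh(u)-G^\circ|\le C\int_0^\tau D,\qquad|p(\tau)-p^\circ(\tau)|\le CD(\tau).$$

*(c) For each sign, the measure $\int p\,\delta_u\,d\lambda(v)$ has mass greater than $1/2$, and its normalization is within $2\delta$ of $\mu_\tau$.*

The proofs of both lemmas are in Appendix C.

## 4 Analytic Tracking of $S_{\rm rel}$ Before the Risk Falls

*Proof of Theorem 1.1.* Form a new admissible path that runs through the given one on $[0,(1+\varepsilon/2)^{-1}]$ and then runs back, ending at $\lambda$ when $\tau=1$. We choose, in this order, a small $\beta$, a small $\delta$, the staircases of Lemma 3.1 for the new path, a large $N$, and a small $\kappa$. Constants $C_0$ depend only on $n$. Constants $C_N$ may depend on everything except $\kappa$.

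Let $k_0>0$ be the constant value of $\mathcal T\int\sigma(\langle v,\cdot\rangle)\,d\lambda(v)$, and set
$$y_0=k_0^{-1}\int\sigma(\langle v,\cdot\rangle)\,d\lambda(v),\qquad y=y_0+\kappa y_h,\qquad\omega=\alpha\,\omega_0,\qquad\alpha=\kappa^2e^{-2/\kappa}.$$
Dividing $y$ and $\omega$ by $\alpha$ only rescales time in (2), so we may work with this $\omega$.

By (4), $y$ is the cosine transform of $1/(2k_0)+\kappa\chi_h$, which is positive for small $\kappa$. The Riemann sums of this integral have the form $\|Ax\|_1$ and converge uniformly on $\mathbb S$.

**Following the path.** Put $\tau=\kappa t$ and $|w|^2=e^{2st}p$. Since $\Phi_t=1+\kappa h-\mathcal Tf_t$, equation (3) becomes (7) with $\Psi=-\mathcal Tf_t/\kappa$. For $\tau\le1$,
$$\|\Psi\|_{C^1}\le\frac2\kappa\int|w|^2\,d\omega\le2\kappa\sup_\xi p.$$
As long as $\|\Psi\|_{C^1}\le N^{-2}$, Lemma 3.2(a) applies and improves this bound to $C\kappa<N^{-2}$. Hence Lemma 3.2 applies on all of $[0,1]$.

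By part (c), the gates of each sign follow the new path within $2\delta$, and so does their mixture $\nu_t$. This is the required bound for $T=1/(\kappa(1+\varepsilon/2))$.

**Fitting the labels.** Let $t_0=1/\kappa$ and consider $t\in[t_0,t_0+\kappa^{-1/2}]$. The negative gates have mass at most $Ce^{-4/\kappa}$ at $t_0$. Since $|\Phi_t|\le\|y\|\le C_N$, their mass stays below $\kappa$.

Let $M$ be the mass of the positive gates and $\nu^+_t$ their normalized distribution. Put $d(t)=W(\nu_t^+,\lambda)$. Then $c\kappa^2\le M(t_0)\le C\kappa^2$ and $d(t_0)\le2\delta$. The map $u\mapsto\sigma(\langle u,\cdot\rangle)$ is 1-Lipschitz into $L^2$, so
$$\|f_t-k_0My_0\|\le Md+\kappa.\tag{8}$$
Thus $\Phi_t=1-k_0M+\mathcal E_t$, where $\|\mathcal E_t\|_{C^1}\le2Md+C_N\kappa$.

For a smooth test function $\phi$, equation (3) gives
$$\frac d{dt}\int\phi\,d\nu_t^+=\int\langle\nabla\phi,\nabla\mathcal E_t\rangle\,d\nu^+_t+2\operatorname{Cov}_{\nu_t^+}(\phi,\mathcal E_t).$$
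Taking the supremum over 1-Lipschitz $\phi$, we get
$$d(t)\le2\delta+C_N\kappa^{1/2}+C_0\int_{t_0}^tM(t')\,d(t')\,dt'.\tag{9}$$

Let $t_1$ be the first time at which one of the following occurs:

1. $k_0M=1-\beta$;
2. $\|\mathcal E_t\|_{C^1}=\beta/2$;
3. $t=t_0+\kappa^{-1/2}$.

On $[t_0,t_1]$ we have $\dot M=2M\int\Phi_t\,d\nu_t^+\ge\beta M$. Therefore $t_1-t_0\le\beta^{-1}\log(C/\kappa^2)$, which excludes the third case for small $\kappa$.

The same inequality gives $\int_{t_0}^{t_1}M\le1/(\beta k_0)$. By (9) and Grönwall's inequality,
$$d(t_1)\le(2\delta+C_N\kappa^{1/2})e^{C_0/\beta}.$$
Our order of choices makes this smaller than $\beta k_0/8$, which excludes the second case.

So $k_0M(t_1)=1-\beta$, and (8) gives $\|f_{t_1}-y\|\le C_0\beta+C_N\kappa$. Since $f_0=0$, we have $2R(0)\to\|y_0\|^2>0$ as $\kappa\to0$. Hence $R(t_1)<\varepsilon R(0)$ for small $\beta$ and $\kappa$. Finally, $t_1\le(1+\kappa^{1/2})/\kappa\le(1+\varepsilon)T$. ∎

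## 5 Analytic Tracking of $S_{\rm rel}$ After the Risk Has Fallen

We now add a much smaller multiple of $y_h$ to a small linear target. The net fits the linear part quickly, and the remainder steers it.

The weights are of order one, so the interaction between gates is no longer negligible because of their size. Its even part will be small by cancellation. Its odd part is linear, and we estimate it separately. Let $Q$ be the rotation $\varphi\mapsto\varphi+\pi/N$.

**Lemma 5.1 (Cancellation).** *Suppose that $0\le p_\xi\le C$ and $|u_\xi-v|\le C(\log N)/N$ for all $\xi=(s,v)$. Let $E=\frac12\mathcal T\int sp_\xi|\langle u_\xi,\cdot\rangle|\,d\omega_0$. If $E\circ Q=-E$, then*
$$\|E\|_{C^1}\le C(\log N)^nN^{-n-1}.$$

The proof is in Appendix D.

*Proof of Theorem 1.2.* Take the axial staircases of Lemma 3.1. The cutoffs in $\varphi$ then sum to one, so $h\circ Q=-h$. Set
$$\kappa=N^{5/4-n},\qquad y(x)=\frac{x_1}N+\kappa y_h(x),\qquad\omega=\omega_0,\qquad T=\frac1\kappa,\qquad\tau=\kappa t,\qquad p=|w|^2 .$$
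By (4) and the identity $x_1=\sigma(x_1)-\sigma(-x_1)$, the function $y$ is a uniform limit of teachers on $\mathbb S$. We take $N$ large.

**Step 1: Symmetry.** We have $y(-Qx)=-y(x)$, and the map $(s,v)\mapsto(-s,-Qv)$ preserves $\omega_0$. Hence $-Q^{-1}w_{(-s,-Qv)}$ also solves (2), with predictor $-f_t(-Qx)$. By uniqueness, $f_t(-Qx)=-f_t(x)$.

Split $f_t$ into its odd and even parts:
$$f_t=\tfrac12\langle P,\cdot\rangle+f^e,\qquad P=\int spu\,d\omega_0,\qquad f^e=\tfrac12\int sp\,|\langle u,\cdot\rangle|\,d\omega_0.$$
The symmetry says that $QP=P$ and $f^e\circ Q=-f^e$. Define $\ell$ and $E$ by
$$2\kappa\ell=e_1/N-P/2,\qquad E=\mathcal Tf^e.$$
Then $\ell=\Pi\ell$ and $E\circ Q=-E$. Since $\mathcal T$ halves linear functions, the gates obey (7) with
$$\Psi=\langle\ell,\cdot\rangle-E/\kappa.$$
The first term does not depend on $\varphi$.

Let $\tau_1\le1$ be maximal such that
$$D\le(\log N)/N\quad\text{and}\quad\|E\|_{C^1}\le\kappa N^{-2}\qquad\text{on }[0,\tau_1].\tag{10}$$
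Both inequalities are strict at $\tau=0$, and Lemma 3.2 applies on $[0,\tau_1]$. By Lemma 5.1,
$$\|E\|_{C^1}\le C\kappa(\log N)^nN^{-9/4},$$
so the second inequality in (10) remains strict. We now show that $D\le C/N$ on $[0,\tau_1]$, which forces $\tau_1=1$.

**Step 2: The linear residual.** Differentiating $P$ and using (10), we obtain
$$-4\kappa\frac{d\ell}{d\tau}=\Big(\int p\,(I+uu^\top)\,d\omega_0\Big)\ell+\int p\,\big(2h(u)u+\nabla h(u)\big)\,d\omega_0+O(N^{-2}).$$
The matrix here is at least $cI$. Put
$$b(\tau)=N^{-2}+\Big|\Pi\int p\,\big(2h(u)u+\nabla h(u)\big)\,d\omega_0\Big|.$$
Since $\ell=\Pi\ell$, we have, almost everywhere,
$$4\kappa\frac{d|\ell|}{d\tau}\le-c|\ell|+Cb,\qquad 4\kappa|\ell(0)|=\frac2N.\tag{11}$$
Integrating gives
$$D(\tau)\le C\Big(\frac1N+\int_0^\tau b\Big).\tag{12}$$
Solving (11) also gives $|\ell|\le\ell_0+\ell_1$, where $\ell_0=|\ell(0)|e^{-c\tau/(4\kappa)}$ and $\ell_1$ is the convolution of $b$ with a kernel of integral at most $C$. Thus, on $[0,\tau_1]$,
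$$\|\ell_0\|_{L^1}\le C/N,\qquad\|\ell_1\|_{L^2}\le C\|b\|_{L^2}.\tag{13}$$

**Step 3: An energy bound for every gate.** Let $X^2=\sup_\xi\int_0^{\tau_1}|\nabla h(u_\xi)|^2\,d\tau$, which is finite. Along each gate,
$$\frac d{d\tau}\,sh(u)=|\nabla h|^2+\langle\nabla h,\nabla\Psi\rangle.$$
We integrate this, using $|h|\le C$, $|\nabla h|\le CN$ and $|\nabla\Psi|\le\ell_0+\ell_1+N^{-2}$. By (13),
$$X^2\le C+CX\|b\|_{L^2}.$$
Lemma 3.2(b) and Minkowski's inequality give
$$\|b\|_{L^2}\le C+C\lambda(U_{\tau_1})X\le C+CX(\log N)/N.$$
For large $N$ these two inequalities imply $X\le C$.

**Step 4: Closing the estimate.** We bound $\int_0^\tau b(\tau')\,d\tau'$ by splitting the gates at time $\tau'$ according to whether $v\in U_{\tau'}$.

By Cauchy–Schwarz and Step 3, the gates with $v\in U_{\tau'}$ contribute at most
$$C\Big(\int_0^\tau\lambda(U_{\tau'})\,d\tau'\Big)^{1/2}\Big(\lambda(U_\tau)(1+X^2)\Big)^{1/2}\le C\Big(D(\tau)\int_0^\tau D\Big)^{1/2}.$$

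For $v\notin U_{\tau'}$, Lemma 3.2 gives $\Pi\nabla h(u)=O(N^{-2})$ and
$$|p\,h(u)u-s\,p^\circ G^\circ v|\le C\big(D(\tau')+|sh(u)-G^\circ|\big).$$
The vector $s\,p^\circ G^\circ v$ is odd in $v$, and $U_{\tau'}$ is symmetric. So this vector integrates to zero over $v\notin U_{\tau'}$.

For a fixed gate, the times at which $v\notin U_{\tau'}$ form an initial interval. Applying Lemma 3.2(b) on that interval shows that these gates contribute at most $C\int_0^\tau D$.

Inserting both contributions into (12), we get
$$D(\tau)\le\frac CN+C\int_0^\tau D+C\Big(D(\tau)\int_0^\tau D\Big)^{1/2}.$$
The last term is at most $\frac12D(\tau)+C\int_0^\tau D$. Grönwall's inequality now gives $D\le C/N$.

Hence $\tau_1=1$. Lemma 3.2(a) and (c) then give all the claims of the theorem except the bound on the risk.

**Step 5: The risk.** Odd and even functions are orthogonal, so
$$2R=4\kappa^2|\ell|^2+\|\kappa y_h-f^e\|^2,\qquad 2R(0)\ge N^{-2}.$$
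By (5), $\|\kappa y_h\|^2\le CN^{9/2-n}$. Also $\|f^e\|^2=\int sp\,E(u)\,d\omega_0\le C\kappa$. Since $\int_0^1|\ell|\le C/N$, there is a $\tau\le\varepsilon$ with $|\ell(\tau)|\le1$. As $R$ is non-increasing,
$$R(\varepsilon T)\le CN^{9/2-n}.$$
For $n\ge7$ the right side is $o(N^{-2})$. It is also $o(T^{-1+4/n})$, because $T^{-1+4/n}=N^{21/4-5/n-n}$ and $5/n<3/4$. ∎

## 6 Conclusion

In wide two-layer ReLU nets with Gaussian inputs, the labels alone can dictate the course of local elasticity over a finite window. In dimension at least seven they can do so long after the risk has become small, while the directions of the gates barely move. A general two-phase theorem for these nets, on a time scale set by the fall of the risk, therefore needs an assumption on the labels beyond realizability.

Our labels contain very high frequencies, so a quantitative smoothness bound is a natural candidate for that assumption. We do not know whether Theorem 1.2 holds without axial symmetry or for $n<7$. The corresponding questions for deeper nets, and for the KL version of $S_{\rm rel}$ introduced in [DMDG21], are not treated here.

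## A Proofs of Section 1

### A.1 Proof of Proposition 1.3

Along the flow, $\sum_j|\dot w_j|^2\le-\dot R$. Hence $\sum_j|w_j(t)-w_j(t_0)|^2\le(t-t_0)R(t_0)$. After each of the two weight matrices is divided by its Frobenius norm, their squared distance is at most $4(t-t_0)R(t_0)/\sum_j|w_j(t_0)|^2$.

Let $\phi$ be 1-Lipschitz on $\mathbb S$, normalized so that $|\phi|\le\pi$. The function $\tilde\phi(w)=|w|^2\phi(w/|w|)$ satisfies
$$|\tilde\phi(w)-\tilde\phi(w')|\le C(|w|+|w'|)\,|w-w'|.$$
Summing over the rows of the normalized matrices and applying Cauchy–Schwarz proves the inequality.

Suppose Theorem 1.2 held with an exponent $-1-\beta$, where $\beta>0$. Then $W(\mu_\tau,\mu_\varepsilon)\le2\varepsilon+C\varepsilon^{\beta/2}$ for all $\tau\ge\varepsilon$. For a non-constant path this is false when $\varepsilon$ is small. ∎

### A.2 Proof of Corollary 1.4

(a) Write $x'=x\cos\vartheta+e\sin\vartheta$ with $e$ a unit vector orthogonal to $x$, and put $a=\langle u,x\rangle$. For $a\le0$ the integrands of $K_\mu(x,x)$ and $K_\mu(x',x)$ both vanish. For $a>0$ the first equals $1+a^2$. The second is nonnegative and at most
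$$(1+a^2)\cos\vartheta+a\sqrt{1-a^2}\,\sin\vartheta\le S^*(1+a^2),$$
because $(1+a^2)^2-8a^2(1-a^2)=(3a^2-1)^2$. This proves (a). Equality holds at $u_1=(x+\sqrt2e)/\sqrt3$.

(b) Choose a unit vector $u_0\in\operatorname{span}(x,x')$ with $\langle u_0,x\rangle>0>\langle u_0,x'\rangle$. For $i=0,1$, let $\mu^i$ be uniform on two small antipodal caps centred at $\pm u_i$. At the pair $(x',x)$ we have $S_{\mu^0}=0$, while $S_{\mu^1}$ is as close to $S^*$ as we wish. Also $0<S_0<S^*$.

Along the segment from $\lambda$ to $\mu^i$, the value $S_\mu(x',x)$ is a non-constant ratio of affine functions, and so it is strictly monotone. The two segments therefore form an arc that $\mu\mapsto S_\mu(x',x)$ maps homeomorphically onto $[0,S_{\mu^1}]$. Lifting $\min\{\Sigma,S_{\mu^1}\}$ to this arc gives an admissible path.

If $n\ge7$, rotational invariance lets us place $x,x'$ in the first two coordinates, and the path is then axial. Now apply Theorem 1.1 or 1.2 with $\varepsilon/2$. ∎

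## B Proofs of Section 2

### B.1 Proof of Lemma 2.1

Two halfspaces whose normals make an angle $\vartheta$ differ on a cone of Gaussian measure $\vartheta/\pi$. Since $|x|$ is independent of $x/|x|$, it follows that $F_r$ is Lipschitz with constant $C\sup_{\mathbb S}|r|$. It is also linear in $r$. The map $w\mapsto f$ from $C(\Xi;\mathbb R^n)$ to $C(\mathbb S)$ is Lipschitz on bounded sets. So Picard's theorem gives a unique local solution.

Differentiating the risk gives
$$\dot R=-\int|w|^2\big(2\Phi_t(u)^2+|\nabla\Phi_t(u)|^2\big)\,d\omega\le0.$$
Hence $|\dot w_\xi|\le\sqrt{2R(0)}\,|w_\xi|$. Solutions therefore neither blow up nor vanish, and these bounds are uniform in $k$.

The functions $\xi\mapsto s|w_\xi(t)|\sigma(\langle w_\xi(t),x\rangle)$, for $t\le T$ and $x\in\mathbb S$, form a compact subset of $C(\Xi)$. Weak convergence is uniform on compact sets, so
$$\sup_{\mathbb S}|f^k_t-f_t|\le C\sup_\xi|w^k_\xi(t)-w_\xi(t)|+o(1),$$
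uniformly in $t\le T$. Grönwall's inequality gives $w^k\to w$ uniformly. The convergence of the risks and of $\nu_t$ follows by the same compactness argument. ∎

### B.2 Proof of Lemma 2.2

Suppose that $\nu_k\to\mu_\tau$ weakly and $(x_k,x_k')\to(x,x')$. The integrands defining $K$ are uniformly bounded. They converge locally uniformly off $x^\perp\cup x'^\perp$, which is a closed $\mu_\tau$-null set. Hence $K_{\nu_k}(x_k',x_k)\to K_{\mu_\tau}(x',x)$.

Evenness gives $K_{\mu_\tau}(x,x)\ge1/2$, so $S_{\nu_k}(x_k',x_k)\to S_{\mu_\tau}(x',x)$. The lemma follows from the compactness of $[0,1]\times\mathbb S\times\mathbb S$. ∎

## C Proofs of Section 3

### C.1 Proof of Lemma 3.1

Smooth the path with the heat kernel on $\mathbb S$, and then take a Bernstein polynomial in $\tau$. This gives smooth positive densities $\psi(\tau,\cdot)$ within $\delta/3$ of $\mu_\tau$. They have the same symmetries as the path, and $\psi(0,\cdot)=1$.

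For an inner box $B$ with coordinate centre $v_B$, set
$$G_B(\tau)=\tfrac12\partial_\tau\log\psi(\tau,v_B)+\Lambda(1+\tau).$$
Choose $\Lambda$, independently of $L$, so that every $G_B$ is positive and increasing. Set $G_B=0$ on the other boxes. On inner boxes,
$$\exp\Big(2\int_0^\tau G_B\Big)=\psi(\tau,v_B)\,e^{\Lambda(2\tau+\tau^2)}.$$
The other boxes have total measure tending to $0$ as $L\to\infty$. So we can fix $L$ such that the measure with density $\exp(2\int_0^\tau G_B)$ on each $B$ is, after normalization, within $2\delta/3$ of $\mu_\tau$ for all $\tau$. Its mass is at least $1$.

For each $\gamma$ choose a staircase $g_B$, respecting the symmetries, such that:

- $|g_B|\le\max G_B$;
- $g_B'$ vanishes outside a set of length $\gamma$;
- $g_B\to G_B$ locally uniformly on $(0,1)$ as $\gamma\to0$.

Smoothed step functions have these properties.

The speed of $Z^\circ$ is at least $1$, and it equals $1$ outside a set of length $\gamma$. Therefore $0\le Z^\circ(\tau)-Z^\circ(0)-\tau\le\gamma$. So on the set $\{|z(v)|\le\sqrt\gamma\}$ we have $\int_0^\tau G^\circ\to\int_0^\tau G_B$ as $\gamma\to0$, uniformly in $v,s,\tau$ and $N$.

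The complementary set is $\{|\sin N\varphi|>\tanh\gamma^{-1/2}\}$. Its measure does not depend on $N$ and tends to $0$. Since $p^\circ$ is bounded independently of $\gamma$ and $N$, every sufficiently small $\gamma$ works. ∎

### C.2 Proof of Lemma 3.2

**(a)** The bounds on $p$ follow from $|h|\le C$ and $D\le1$.

Until a gate first meets the support of $h$, it travels a distance at most $D$. We follow it from that moment for as long as all $\theta_i$ lie in $[\pi/(3L),\pi-\pi/(3L)]$. In this region the metric coefficients are bounded above and below.

If $\theta_i$ is farther than $1/N$ from $\frac\pi L\mathbb Z$, then $|\partial_{\theta_i}h|\le CN^{-2}$. Since the coordinates are orthogonal, $|d\theta_i/d\tau|\le C(N^{-2}+\|\Psi\|_{C^1})$ there.

The range of $\theta_i$ is thus an interval whose part outside these $1/N$-neighbourhoods has length at most $CD(\tau)$. For large $N$ it meets at most one neighbourhood. So its length is at most $CD(\tau)+2/N$. In particular, the gate never leaves the region.

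Around each zero of $\cos N\varphi$ there is an interval of length $c/N$ on which $|z|\ge1$ and $\varphi$ is farther than $1/N$ from $\frac\pi L\mathbb Z$. On that interval $|\partial_\varphi(h+\Psi)|\le C/N$, so crossing it takes time at least $c$. These intervals are spaced $\pi/N$ apart and $\tau\le1$. Hence $\varphi$ moves by at most $C/N$. Since $D\ge1/N$, part (a) follows.

**(b)** Let $U_\tau$ be the set of points within $C_1D(\tau)$ of the boundary of an inner box, where $C_1$ is a large constant. Let $v\notin U_\tau$, and let $B$ be its box.

If $B$ is not inner, part (a) shows that $h$ vanishes near the gate up to time $\tau$, and the claims are immediate. If $B$ is inner, then near the gate
$$h=g_B(z)+\frac{\varrho^2\sin N\varphi}{\gamma N^2}.$$
Since $\Pi\nabla\varphi=0$, the first bound in (b) follows.

Put $Z=sz(u)$, so that $sh(u)=g_B(Z)+O(N^{-2})$. We have
$$\partial_\varphi z=\frac{\gamma N}{\cos N\varphi},\qquad \frac1{\cos^{2}N\varphi}=\cosh^2(z/\gamma),\qquad \frac{d\varphi}{d\tau}=\frac{s\,\partial_\varphi(h+\Psi)}{\varrho^2}.$$
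Therefore
$$\frac{dZ}{d\tau}=1+\frac{N^2q_B(Z)}{\varrho(u)^2}+O(N^{-1})\qquad\text{whenever }|Z|\le5.\tag{14}$$
For large $N$ this speed is positive, and it is less than $2$ when $1\le|Z|\le5$.

If $|Z(0)|>3$, neither $Z$ nor $Z^\circ$ can cross the region $1\le|Z|\le3$ in unit time. Then $g_B(Z)=G^\circ$ throughout.

If $|Z(0)|\le3$, then $Z$ stays in $[-3,5]$. Write $V(Z)=1+N^2q_B(Z)/\varrho(v)^2\ge1$ for the ideal speed in (6). By (a) and (14),
$$\frac{dZ}{d\tau}=V(Z)\,(1+O(D)).$$
Extend $Z^\circ$ to all real times. For $\tau'\le\tau$ we then have $Z(\tau')=Z^\circ(r(\tau'))$, where $|r(\tau')-\tau'|\le\Delta:=C\int_0^\tau D$. Since $G^\circ$ is non-decreasing and bounded by $C$,
$$\int_0^\tau|g_B(Z)-G^\circ|\le\int_{\mathbb R}\big(G^\circ(\tau'+\Delta)-G^\circ(\tau'-\Delta)\big)\,d\tau'\le C\Delta.$$
This proves the second bound in (b). The third follows by integrating the equation for $\log p$.

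**(c)** By (a) and (b), $\int|p-p^\circ|\,d\lambda$ and $\sup|u-v|$ are both $O(N^{-1/2})$. Now apply Lemma 3.1. ∎

## D Proofs of Section 5

### D.1 Proof of Lemma 5.1

We have $E(u)=\int sp_\xi\,J(u,u_\xi)\,d\omega_0$, where
$$J(u,u')=\tfrac14\,\mathbb E|\langle u,x\rangle\langle u',x\rangle|=\tfrac14\cos d+\tfrac1{2\pi}(\sin d-d\cos d).$$
Here $d=d(u,u')\in[0,\pi/2]$ is the angle between the lines through $u$ and $u'$. Equivalently, $2\pi J=\sqrt{1-a^2}+a\arcsin a$ with $a=\langle u,u'\rangle$.

Thus $J(\cdot,u')$ is smooth away from $\pm u'$. Near these two points it is a smooth function plus $d^3$ times a smooth function of $d^2$. For $k\ge3$, its derivatives of order at most $k$ are therefore $O(d^{3-k})$.

Let $\Delta_QF=F-F\circ Q$, and put $k=n+2$. We estimate $\Delta_Q^kJ(\cdot,u')$ and its gradient at a point $u$.

- If $d\ge2k\pi/N$, write the $k$-th difference as an integral of $k$-th derivatives along the rotation. Both quantities are then $O(N^{-k}d^{2-k})$.
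- If $d<2k\pi/N$, the smooth part contributes $O(N^{-k})$. The singular part and its gradient are $O(N^{-2})$ at each of the $k+1$ points involved.

In both cases
$$|\Delta_Q^kJ|+|\nabla\Delta_Q^kJ|\le CN^{-2}(1+Nd)^{-n}.$$

The hypothesis $E\circ Q=-E$ gives $E=2^{-k}\Delta_Q^kE$. The bound on $|u_\xi-v|$ gives $1+Nd(u,v)\le C(\log N)(1+Nd(u,u_\xi))$. Hence
$$|E(u)|+|\nabla E(u)|\le C(\log N)^nN^{-2}\int(1+Nd(u,v))^{-n}\,d\lambda(v).$$
The last integral is at most $C\int_0^\infty r^{n-2}(1+Nr)^{-n}\,dr\le CN^{1-n}$, which proves the lemma. ∎
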